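# Effective Risk Aversion and Insurance Demand near the Solvency Floor with Regime Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the consumption, investment and insurance problem of Zou and Cadenillas (2014) when the insurable loss does not depend on wealth. The investor has constant relative risk aversion $R\ge1$ and pays a positive, regime-dependent loading. Her wealth must stay above a floor set by the worst regimes. We prove that, as wealth decreases to this floor, the relative risk aversion of the value function, measured on the surplus over the floor, converges to $(R-k)^+$. Here $k$ is the least number of switches from the current regime to a worst one. We also find the leading-order behavior of the optimal policy at the floor. With two regimes that differ only in their loadings $\theta_1<\theta_2$, an investor near the floor buys more insurance in the expensive regime if $R<R^*$, and less if $R>R^*$, where $R^*=\ln(1+\theta_2)/\ln\frac{1+\theta_2}{1+\theta_1}$. With logarithmic utility, a common bounded claim law and a sufficiently low interest rate in the expensive regime, she buys at least as much there at every level of wealth.

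## 1. Introduction

In the problem of Merton (1969), an investor with power utility consumes and invests fixed fractions of her wealth. Arrow (1963) showed that a deductible is the best contract under the expected value premium principle. Insurance was brought into continuous-time consumption models by Briys (1986), Gollier (1994) and Moore and Young (2006), among others.

Sotomayor and Cadenillas (2009) solved Merton's problem when the market depends on a Markov chain of regimes. Gutekunst, Herdegen and Hobson (2025) characterized when that problem is well posed. Zou and Cadenillas (2014) added an insurance market that depends on the regime. For a loss proportional to wealth and relative risk aversion $R$, they found that the optimal deductible in regime $i$ is the fraction $\nu(\theta_i,R)$ of wealth, where $\theta_i$ is the loading and

$$\nu(\theta,\beta):=1-(1+\theta)^{-1/\beta}.$$

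The dynamics of the regimes do not enter this fraction, and the regime with the higher loading always has the higher deductible.

One motivation for their model is the underwriting cycle in property and liability insurance. In that market, however, a loss does not shrink when the policyholder becomes poorer. We therefore ask: *if the loss does not scale with wealth, does the investor still buy less insurance in the regime where it costs more?*

Three lines of earlier work are closest to this question.

- In static models, a higher price can raise the demand for coinsurance only if relative risk aversion exceeds one (Hoy and Robson, 1981; Briys, Dionne and Eeckhoudt, 1989).
- Chang (2008) showed, without regime switching, that the premium for a property loss acts as subsistence consumption. This creates an income effect that opposes the price effect.
- The floor that arises below is the analogue of the natural borrowing limit of Aiyagari (1994). Saving with Poisson income in continuous time is studied by Toche (2005), Bayer, Rendall and Wälde (2018) and Achdou et al. (2022). The last paper describes consumption in the low income state near the limit.

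We determine the exact strength of the income effect at the floor, for $R\ge1$ and any finite irreducible chain. Let $v_i(y)$ be the value of a surplus $y$ over the floor in regime $i$. Let $k_i$ be the least number of switches from $i$ to a regime that sets the floor. Our main result, Theorem 4.1, gives

$$\lim_{y\downarrow0}\ \frac{-y\,v_i''(y)}{v_i'(y)}=(R-k_i)^+ .$$

Each step away from the worst regimes removes one unit of risk aversion, until none is left. The limit does not depend on how much better regime $i$ is, or on the sizes of the positive transition rates. To our knowledge this law is new, even without insurance.

The following heuristic explains it. Outside the worst regimes the surplus can grow at a fixed rate, so a surplus of order $y$ lasts for a time of order $y$. The chance of $k$ switches in that time is of order $y^k$, and marginal value after those switches is of order $y^{-R}$.

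Section 2 introduces the model and the floor. Section 3 supplies the control theory that we need, by standard methods. Section 4 proves the main result, Section 5 answers the question above, and Section 6 concludes.

## 2. The Model

The regime $\epsilon$ is a Markov chain on a finite set $\mathcal S$ with irreducible generator $Q=(q_{ij})$, and $q_i:=-q_{ii}$. In regime $i$:

- the interest rate is $r_i>0$, and the stock has drift $\mu_i\ne r_i$ and volatility $\sigma_i>0$;
- claims arrive at rate $\lambda_i>0$, and their sizes have a law $F_i$ on $(0,\infty)$ with finite mean and tail $\bar F_i$;
- the loading is $\theta_i>0$.

We put

$$\gamma_i:=\frac{(\mu_i-r_i)^2}{2\sigma_i^2},\qquad \bar\lambda_i:=(1+\theta_i)\lambda_i,\qquad P_i:=\bar\lambda_i\int z\,F_i(dz).$$

Thus $P_i$ is the premium rate for full cover.

We work on the canonical space, with augmented filtration, of a Brownian motion $W$, the Poisson clocks that drive $\epsilon$, and one Poisson random measure of claims for each regime. These are mutually independent. The measure $N(dt,dz)$ records the claims of the current regime. Coefficients without an index are evaluated at the current regime, and $K$ denotes a constant that may change from line to line.

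A policy $u=(\Pi,c,\rho)$ consists of the amount $\Pi_t$ held in the stock, a consumption rate $c_t\ge0$, and the retained part $\rho_t(z)\in[0,z]$ of a claim of size $z$. The indemnity is $I_t(z)=z-\rho_t(z)$. Policies are predictable, with $\int_0^t(\Pi^2+c)\,ds<\infty$ a.s. Wealth satisfies $X_0=x$ and

$$dX=\Big(rX+(\mu-r)\Pi-c-P+\bar\lambda\int\rho\,dF\Big)dt+\sigma\Pi\,dW-\int\rho(z)\,N(dt,dz).\tag{2.1}$$

The utility is $U(c)=c^{1-R}/(1-R)$ if $R>1$, and $U(c)=\ln c$ if $R=1$. Its conjugate $\tilde U(p):=\sup_c\,(U(c)-cp)$ equals $\frac{R}{1-R}p^{1-1/R}$ and $-\ln p-1$, respectively.

In Zou and Cadenillas (2014), consumption stops at bankruptcy. Since $U(0)=-\infty$, nothing is lost by calling a policy *admissible* when $X_t>0$ for all $t$ a.s.

**Problem 2.1.** For a discount rate $\delta>0$, maximize $J(u):=E\int_0^\infty e^{-\delta t}U(c_t)\,dt$ over admissible policies.

Define the *floor* $b$, the *surplus* $Y$, and the income $g_i$ that is left at the floor after buying full cover:

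$$b:=\max_i\frac{P_i}{r_i},\qquad Y:=X-b,\qquad g_i:=r_ib-P_i\ge0.$$

Then $Y$ satisfies (2.1) with $g$ in place of $-P$. A regime is *critical* if $g_i=0$. The *rank* $k_i$ is the length of a shortest path from $i$ to a critical regime along transitions of positive rate. We write $\mathcal S_k$ for the set of regimes of rank $k$. If all transition rates are positive, as in Zou and Cadenillas (2014), every rank is $0$ or $1$.

For $y>0$, let $v_i(y)$ be the value of Problem 2.1 when $x=b+y$ and $\epsilon_0=i$. We set $v_i(0):=v_i(0+)$.

**Lemma 2.1.**

(a) *Every admissible policy keeps $X\ge b$. Admissible policies exist exactly when $x\ge b$.*

(b) *On $(0,\infty)$, $v_i$ is finite, concave and strictly increasing, and $v_i(y)\ge U(y\min_jr_j)/\delta$. If $R=1$, then*

$$\delta^{-1}\ln y-K\le v_i(y)\le\delta^{-1}\ln(y+b)+K.\tag{2.2}$$

(c) *If $i\in\mathcal S_0$, then $v_i(0+)=-\infty$.*

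*Proof.* (a) Define $Z$ by $Z_0=1$ and

$$\frac{dZ}{Z_-}=-r\,dt-\frac{\mu-r}{\sigma}\,dW+\theta\big(N(dt,(0,\infty))-\lambda\,dt\big).$$

By Itô's formula, $ZX+\int_0^\cdot Z(c+P)\,ds$ is a nonnegative local martingale, hence a supermartingale. This remains true conditionally on the whole path of $\epsilon$, and $Ze^{\int r}$ is then a martingale. Therefore

$$X_t\ge\int_t^\infty e^{-\int_t^sr}\,P_{\epsilon_s}\,ds\quad\text{a.s.}$$

Given $\mathcal F_t$ and any $h>0$, the chain has positive probability of reaching a critical regime within time $h$ and staying there for time $1/h$. Hence $X_t\ge b$. Conversely, $\Pi=c=\rho=0$ is admissible when $x\ge b$.

(b) For the lower bounds, take $\Pi=\rho=0$ with $c=y\min_jr_j$ or $c_t=\delta ye^{-\delta t}$. For the upper bounds, let $\xi_t=e^{\delta t}Z_t$. For every $a>0$,

$$U(c_t)\le\tilde U(a\xi_t)+a\xi_tc_t,\qquad E\int_0^\infty e^{-\delta t}\xi_tc_t\,dt\le x.\tag{2.3}$$

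If $R=1$, we have $E|\ln\xi_t|\le K(1+t)$. So $J$ is well defined, and $a=1/x$ gives (2.2). If $R>1$, a small $a$ gives $v_i(y)<0$.

The dynamics are linear, so $v_i$ is concave and nondecreasing. It does not attain its supremum $U(\infty)/\delta$, so it is strictly increasing.

(c) Let $\tau$ be the first switching time. Since $g_i=0$, the supermartingale argument applied to $Y$ gives $E\int_0^\tau Zc\,dt\le y$. Use the first inequality of (2.3) with $a=1/y$ before $\tau$ and $a=1$ afterwards. For $y\le1$ this gives

$$v_i(y)\le K+E\int_0^\tau e^{-\delta t}\tilde U(\xi_t/y)\,dt,$$

which tends to $-\infty$ as $y\downarrow0$. ∎

## 3. The HJB Equation and the Optimal Policy

We use the viscosity method for concave problems with a state constraint, as in Zariphopoulou (1994). The details are included because we need a condition at the floor, Lemma 3.1(c).

For an admissible policy started at $(y,i)$ with $y>0$, put

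$$\Phi_t:=\int_0^te^{-\delta s}U(c_s)\,ds+e^{-\delta t}v_{\epsilon_t}(Y_t).$$

For every bounded stopping time $\tau$ we have the dynamic programming inequalities

$$J(u)\le E\,\Phi_\tau\le v_i(y).\tag{3.1}$$

The first holds because the noise has stationary independent increments: given $\mathcal F_\tau$, the continuation of $u$ is an admissible policy from $(Y_\tau,\epsilon_\tau)$. For the second, run $u$ from $y+h$ until $\tau$. Then continue with an $h$-optimal policy for the multiple of $h$ that lies in $(Y_\tau,Y_\tau+h]$. This pastes countably many policies and gives $E\Phi_\tau\le v_i(y+h)+h$. Let $h\downarrow0$.

For an increasing concave function $\phi$ and $y,p>0$, define

$$\begin{aligned}\Lambda_i[\phi](y,p)&:=\lambda_i\int\sup_{0\le\rho\le z\wedge y}\big\{\phi(y-\rho)-\phi(y)+(1+\theta_i)\rho p\big\}F_i(dz)\\&=\lambda_i\int_0^y\big[(1+\theta_i)p-\phi'(y-s)\big]^+\bar F_i(s)\,ds.\end{aligned}\tag{3.2}$$

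By concavity the supremum is attained by a deductible $\rho=z\wedge d$ with $d\in[0,y]$, which gives the second line. The function $\Lambda_i$ is convex in $p$ and satisfies

$$0\le\Lambda_i\le\bar\lambda_iyp,\qquad|\partial_p\Lambda_i|\le\bar\lambda_iy,\qquad|\partial_y\Lambda_i|\le\bar\lambda_ip,\tag{3.3}$$

where the last two are Lipschitz bounds. To see the last one, integrate in the variable $y-s$. Raising $y$ by $h$ then adds one term and subtracts another, and both lie in $[0,\bar\lambda_iph]$.

Finally, let

$$H_i(y,p):=\delta v_i(y)-\sum_jq_{ij}v_j(y)-(r_iy+g_i)p-\tilde U(p)-\Lambda_i[v_i](y,p).$$

This function is locally Lipschitz on $(0,\infty)^2$ and strictly concave in $p$. If $v_i(0)$ is finite, it extends continuously to $y=0$, with values in $(-\infty,+\infty]$.

**Lemma 3.1.** *Let $\phi$ be a quadratic polynomial with $\phi''=-a<0$, and let $y_0>0$.*

(a) *If $\phi$ touches $v_i$ locally from below at $y_0$, then $\gamma_i\phi'(y_0)^2/a\le H_i(y_0,\phi'(y_0))$.*

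(b) *If $\phi$ touches $v_i$ locally from above at $y_0$, the opposite inequality holds.*

(c) *If $p_0:=v_i'(0+)<\infty$, then $H_i(0,p_0)\le0$.*

*Proof.* Let $\mathcal I\subset[0,\infty)$ be a compact interval on which $v_i$ is finite and $\phi'>0$, and put $w=\phi-v_i$. Start at an interior point $y$. Let $\tau$ be the first time of a claim, a switch, or a visit to a positive endpoint of $\mathcal I$. Let $\tau'\le\tau$ be a bounded stopping time for which $\int_0^{\tau'}(\Pi^2+c)\,dt$ is bounded.

Apply Itô's formula to $\phi$ before $\tau'$, and compensate the jump of $v_\epsilon(Y)$ at $\tau'$. This gives

$$E\Phi_{\tau'}=\phi(y)+E\Big[\int_0^{\tau'}e^{-\delta t}\big(\mathcal L_t-\delta w(Y_t)\big)dt-e^{-\delta\tau'}w(Y_{\tau'-})\Big],\tag{3.4}$$

where

$$\begin{aligned}\mathcal L={}&U(c)+\big(r_iY+g_i+(\mu_i-r_i)\Pi-c\big)\phi'+\tfrac12\sigma_i^2\Pi^2\phi''+\sum_jq_{ij}v_j-\delta v_i\\&+\lambda_i\int\big[v_i(Y-\rho)-v_i(Y)+(1+\theta_i)\rho\phi'\big]dF_i.\end{aligned}$$

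Admissibility forces $\rho\le Y_-$ almost everywhere. The supremum of $\mathcal L$ over the controls is therefore $\gamma_i\phi'^2/a-H_i(Y,\phi')$.

(a) Fix $\Pi$, $c>0$ and $0\le d<y_0$. Take $\mathcal I\subset(d,\infty)$ around $y_0$, with $w\le0$ on $\mathcal I$. Use these controls with $\rho=z\wedge d$ until $\tau$, and the zero policy afterwards. By (3.1) and (3.4), $E\int_0^{\tau\wedge t}e^{-\delta s}\mathcal L_s\,ds\le0$. Divide by $t$, let $t\downarrow0$, and optimize over $(\Pi,c,d)$.

(b), (c) If either statement fails, there are $\phi$, $\mathcal I$ and $\eta>0$ with the following properties:

- $\min_{\mathcal I}w=0$;
- $w\ge\eta$ at the positive endpoints of $\mathcal I$;
- $\gamma_i\phi'^2/a-H_i(\cdot,\phi')\le-\eta$ on $\mathcal I$.

For (b), decrease $a$ slightly and take a small interval around $y_0$. For (c), take $\phi(y)=v_i(0)+(p_0+h)y-ay^2/2$ on $[0,h/a]$, with $a$ large and $h$ small.

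Let $\tau'\uparrow\tau$ in (3.1) and (3.4). Every admissible policy then satisfies

$$J(u)\le\phi(y)-\eta\,E\Big[\int_0^\tau e^{-\delta t}dt+e^{-\delta\tau}\mathbf 1_{\{\text{endpoint}\}}\Big]\le\phi(y)-\frac{\eta}{1+\delta+\lambda_i+q_i}.$$

The last step uses $E\big[(\delta+\lambda_i+q_i)\int_0^\tau e^{-\delta t}dt+e^{-\delta\tau}\mathbf 1_{\{\text{endpoint}\}}\big]=1$. So $w$ is bounded away from zero on $\mathcal I$, a contradiction. ∎

**Theorem 3.1.** *Each $v_i$ is $C^2$ on $(0,\infty)$, with $v_i''<0$. Write $m_i:=v_i'$ and $T_i:=-v_i'/v_i''$. The risk tolerance $T_i$ is locally Lipschitz, and the HJB equation holds:*

$$\gamma_i\,m_i(y)\,T_i(y)=H_i(y,m_i(y)).\tag{3.5}$$

*Proof.* We drop the index $i$.

*Step 1: $v$ is $C^1$.* A concave function has a second-order expansion almost everywhere. At such points, Lemma 3.1(a) gives

$$H(y,m)>0,\qquad -m'\ge\gamma m^2/H(y,m).\tag{3.6}$$

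Suppose $v$ has a kink at $y_0$. By continuity, $H(y_0,\cdot)\ge0$ at both one-sided derivatives. By strict concavity it is positive at any $p$ strictly between them. But for such $p$, Lemma 3.1(b) applies with arbitrarily large $a$ and gives $H(y_0,p)\le0$. So there is no kink.

*Step 2: the continuous function $D(y):=H(y,m(y))$ is positive.* We know $D\ge0$. Suppose $D(y_0)=0$, and put $p_0=m(y_0)$. By (3.6) and monotonicity,

$$|m(y)-p_0|\ge\Big|\int_{y_0}^y\gamma m^2/D\Big|.\tag{3.7}$$

Hence $|y-y_0|=o(|m(y)-p_0|)$. Since $H(y_0,m(y))\ge-K|y-y_0|$, we get $H(y_0,p)\ge-o(|p-p_0|)$ on both sides of $p_0$. The concave function $H(y_0,\cdot)$ therefore has its maximum, zero, at $p_0$. Then $D(y)\le K|y-y_0|$, and the integral in (3.7) diverges. This is impossible.

*Step 3: conclusion.* Lemma 3.1(a),(b) now say that $v''=-\gamma m^2/D$ in the viscosity sense, with a continuous right side. Subtracting a second primitive of that right side leaves a function that is both convex and concave. So $v\in C^2$ and (3.5) holds. Finally, $T=D/(\gamma m)$ is locally Lipschitz. ∎

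Define the feedback maps

$$c_i:=m_i^{-1/R},\qquad\Pi_i:=\frac{\mu_i-r_i}{\sigma_i^2}\,T_i,\qquad d_i(y):=\sup\{d\in[0,y):m_i(y-d)\le(1+\theta_i)m_i(y)\}.$$

**Theorem 3.2.** *For $y>0$ an optimal policy exists. For almost every $(t,\omega)$ with $Y_{t-}>0$ and $\epsilon_{t-}=i$, every optimal policy has $c_t=c_i(Y_{t-})$, $\Pi_t=\Pi_i(Y_{t-})$ and $I_t(z)=(z-d_i(Y_{t-}))^+$ for $F_i$-almost every $z$.*

*Proof.* We use two published results.

- Any sequence of nonnegative measurable functions on a σ-finite measure space has forward convex combinations that converge a.e. in $[0,\infty]$ (Delbaen and Schachermayer, 1994, Lemma A1.1).
- Let $\tilde W$ be a continuous process that has an equivalent local martingale measure. A nonnegative càdlàg process that is a supermartingale under all such measures equals its initial value, plus an integral against $\tilde W$, minus an increasing process (Kramkov, 1996).

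Take $\tilde W=W+\int\frac{\mu-r}\sigma dt$, $\Gamma=e^{-\int r}$, and a maximizing sequence $u^n$. By (2.1),

$$\Xi^n:=x+\int\Gamma\sigma\Pi^n\,d\tilde W=\Gamma X^n+O^n,$$

where $O^n\ge0$ is the discounted cumulative outlay on consumption, premiums and retained losses. After passing to convex combinations, we may assume that $c^n\to c$ a.e., that $\rho^n\to\rho$ a.e. for the compensator of $N$, and that $\Xi_t^n$ converges a.s. for each rational $t$. The sequence is still maximizing, by concavity.

Let $\Xi$ be the right-continuous regularization of the limit, and let $O$ be the outlay of $(c,\rho)$. Fatou's lemma gives $\Xi_0\le x$ and $\Xi\ge\Gamma b+O$. It also shows that $\Xi$ satisfies Kramkov's hypothesis on every finite horizon. Pasting the resulting integrands over successive unit intervals yields $\Pi$ such that $(\Pi,c,\rho)$ is admissible.

The functions $U^+(c^n)$ are uniformly integrable for $e^{-\delta t}dt\,d\mathbb P$. This follows from (2.3) and $\ln^+c\le\ln^+(\xi c)+|\ln\xi|$. By Fatou's lemma, $(\Pi,c,\rho)$ is optimal.

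For any optimal policy, (3.1) shows that $\Phi$ is a martingale. Apply Itô's formula from any rational time until $Y$ next falls below $1/n$. The drift of $\Phi$ is $e^{-\delta t}\mathcal L_t$, with $\phi$ replaced by the current $v_i$. By (3.5) it is nonpositive, and it vanishes only at the stated maximizers. ∎

## 4. Explicit Asymptotics of Value Function and Optimal Strategies

All asymptotics in this section are as $y\downarrow0$. Let

$$\omega_k(y):=\begin{cases}y^{k-R},&k<R,\\ \ln(1/y),&k=R,\\ 1,&k>R.\end{cases}$$

Then $1+\int_y^1\omega_k=O(\omega_{k+1})$. Moreover, $\omega_{k+1}=o(\omega_k)$ when $k\le R$.

**Lemma 4.1.** *If $k_i\ge k\ge1$, then $m_i=O(\omega_k)$ and $v_i=O(\omega_{k+1})$.*

*Proof.* Use $H_i(y,m_i)>0$, $\Lambda_i\ge0$ and $\tilde U(p)\ge U(g_i/2)-g_ip/2$. For $y\le1$ they give

$$\tfrac12g_im_i(y)\le(\delta+q_i)v_i(1)-U(g_i/2)+\sum_{j\ne i}q_{ij}|v_j(y)|.\tag{4.1}$$

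Only regimes of rank at least $k-1$ appear in the sum. For these, $v_j=O(\omega_k)$, by Lemma 2.1(b) if $k=1$ and by induction otherwise. So $m_i=O(\omega_k)$, and integration gives the bound on $v_i$. ∎

### 4.1. Critical regimes

For $i\in\mathcal S_0$, put

$$\kappa_i:=\lambda_i\int_0^1\big[1+\theta_i-(1-s)^{-R}\big]^+ds,\qquad\hat r_i:=r_i+\frac{\gamma_i}R+\kappa_i.$$

By (3.2), $\bar F_i(0+)=1$ and dominated convergence,

$$\phi'(y)\sim Cy^{-R}\quad\Longrightarrow\quad\Lambda_i[\phi](y,\phi'(y))\sim\kappa_iCy^{1-R}.\tag{4.2}$$

Let $(C_i)_{i\in\mathcal S_0}$ be a positive solution of the system

$$\big(\delta+(R-1)\hat r_i\big)C_i-\sum_{j\in\mathcal S_0}q_{ij}C_j=R\,C_i^{1-1/R}.\tag{4.3}$$

Such systems are treated by Sotomayor and Cadenillas (2009) and Gutekunst, Herdegen and Hobson (2025). Here existence is immediate. The matrix $\mathbf M$ on the left has nonpositive off-diagonal entries and positive row sums, so $\mathbf M^{-1}\ge0$. The continuous monotone map $C\mapsto R\,\mathbf M^{-1}C^{1-1/R}$ sends $[t,1/t]^{\mathcal S_0}$ into itself for small $t$, so it has a fixed point. Uniqueness follows from Proposition 4.1.

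Let $f_i:=\sum_{j\notin\mathcal S_0}q_{ij}v_j$, a nondecreasing function. By Lemma 4.1, $f_i=o(y^{1-R})$ if $R>1$, and $f_i(0+)$ is finite if $R=1$. For $\phi=(\phi_i)_{i\in\mathcal S_0}$ with $\phi_i'>0>\phi_i''$, define

$$\mathcal E_i[\phi]:=r_iy\phi_i'+\tilde U(\phi_i')-\gamma_i\frac{\phi_i'^2}{\phi_i''}+\Lambda_i[\phi_i](y,\phi_i')+\sum_{j\in\mathcal S_0}q_{ij}\phi_j-\delta\phi_i+f_i.$$

Equation (3.5) says that $\mathcal E_i[v]=0$.

**Lemma 4.2.** *Let $\phi$ and $\psi$ be two such $C^2$ families on $(0,y_0]$. Suppose that, for all $i\in\mathcal S_0$, we have $\mathcal E_i[\phi]\ge0\ge\mathcal E_i[\psi]$, $\phi_i(0+)=-\infty$ and $\phi_i(y_0)\le\psi_i(y_0)$. Then $\phi\le\psi$.*

*Proof.* We shift wealth, a device used for Merton's problem by Davis and Norman (1990) and Herdegen, Hobson and Jerome (2021). If the claim fails, then for small $h>0$ the function $\phi_i(y-h)-\psi_i(y)$ has a positive maximum over $\mathcal S_0\times(h,y_0]$. It is attained at some $(i,y)$ with $y<y_0$. At this point,

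$$\phi_i'(y-h)=\psi_i'(y),\qquad\phi_i''(y-h)\le\psi_i''(y),$$

$$\phi_i(y-h-\rho)-\phi_i(y-h)\le\psi_i(y-\rho)-\psi_i(y)\quad\text{for }0\le\rho<y-h.$$

So each of the first four terms of $\mathcal E_i[\phi](y-h)$ is at most the corresponding term of $\mathcal E_i[\psi](y)$, and the same holds for $f_i$. The remaining terms differ by at most $-\delta$ times the maximum. Thus $\mathcal E_i[\phi](y-h)<\mathcal E_i[\psi](y)$, a contradiction. ∎

**Proposition 4.1.** *For $i\in\mathcal S_0$, $m_i\sim C_iy^{-R}$ and $T_i\sim y/R$.*

*Proof.* Set $A_i=0$ if $R>1$. If $R=1$, let $A$ solve the nonsingular linear system

$$\delta A_i-\sum_{j\in\mathcal S_0}q_{ij}A_j=\hat r_iC_i-\ln C_i-1+f_i(0+).$$

For small real $\eta$, put $\psi_i^\eta:=C_iU(y)+A_i+\eta C_iy^{1-R}$, and let $t=1-(R-1)\eta$. By (4.2) and (4.3),

$$\lim_{y\downarrow0}y^{R-1}\mathcal E_i[\psi^\eta]=\begin{cases}\frac R{R-1}C_i^{1-1/R}\big(t-t^{1-1/R}\big),&R>1,\\-\eta,&R=1.\end{cases}$$

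This limit is zero for $\eta=0$. Otherwise its sign is opposite to that of $\eta$.

*Step 1: the value.* Fix a small $\eta>0$. Choose $y_0\le1$ so that $\mp y^{R-1}\mathcal E_i[\psi^{\pm\eta}]$ has a positive lower bound on $(0,y_0]$. Then choose $M>0$ so that the functions

$$\phi_i^\pm:=\psi_i^{\pm\eta}\pm M(y/y_0)^s,\qquad s\in(0,1),$$

satisfy $\phi^-(y_0)\le v(y_0)\le\phi^+(y_0)$. This choice does not depend on $s$.

The added term changes the first two derivatives by a factor $1+O(s)$, uniformly on $(0,y_0]$. It therefore changes the first four terms of $\mathcal E_i$ by $O(s)\,y^{1-R}$; for $\Lambda_i$ this follows from (3.2). It changes the remaining terms by

$$\mp M(y/y_0)^s\Big(\delta-\sum_{j\in\mathcal S_0}q_{ij}\Big),$$

which has the favorable sign. For small $s$ we thus have $\mathcal E[\phi^-]\ge0\ge\mathcal E[\phi^+]$.

Lemmas 4.2 and 2.1(c) give $\phi^-\le v\le\phi^+$. Since $\eta$ is arbitrary, $v_i=\psi_i^0+o(y^{1-R})$.

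*Step 2: the derivatives.* The concave functions $z\mapsto y^{R-1}(v_i(zy)-v_i(y))$ converge to $C_i(U(z)-U(1))$. Their derivatives at $z=1$ therefore converge, so $m_i\sim C_iy^{-R}$.

Now compare $\mathcal E_i[v]=0$ with $\mathcal E_i[\psi^0]=o(y^{1-R})$. By Step 1 and (4.2), all terms except the second-order one agree up to $o(y^{1-R})$. Hence $m_iT_i\sim C_iy^{1-R}/R$. ∎

### 4.2. Regimes of positive rank

In these regimes the investment term is not of leading order in (3.5), so that equation does not directly give the size of $T_i$. We differentiate it instead. Let

$$G_i:=\sum_{j\ne i}q_{ij}\,\frac{m_j}{m_i}.$$

**Lemma 4.3.** *Let $k_i\ge1$.*

(a) *Almost everywhere,*

$$\big|\gamma_iT_iT_i'+G_iT_i-g_i+c_i\big|\le K(y+T_i).\tag{4.4}$$

(b) *$T_i(0+)=0$, and $T_i\le K$ on $(0,1]$.*

(c) *$B_i:=g_i-c_i(0+)$ is positive.*

(d) *If $q_{ij}>0$ and $v_j(0+)=-\infty$ for some $j$, then $m_i(0+)=\infty$.*

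*Proof.* We drop the index $i$.

(a) Since $m'T=-m$ and $\tilde U'(m)=-c$, differentiation of (3.5) gives

$$\gamma m(T'-1)=(\delta+q-r-G)m-(ry+g-c)m'-\frac d{dy}\Lambda[v](y,m(y)).$$

By (3.3), the last term is at most $\bar\lambda(m+y|m'|)$ in absolute value. Multiply by $T/m$.

(b) If $m(0+)=\infty$, then $\int_0^1dy/T=\infty$, so $\liminf_{y\downarrow0}T=0$. If $m(0+)<\infty$, the same follows from Lemma 3.1(c) and (3.5). By (4.4), $(T^2)'\le K(1+T^2)$ on $(0,1]$. Integrating from points where $T\to0$ gives $1+T(y)^2\le e^{Ky}$.

(c) Suppose $c(0+)\ge g$. Since $c$ is increasing, (4.4) gives $\gamma TT'\le K(y+T)$. So the derivative of $(T^2+y^2)^{1/2}$ is bounded above, and $T\le Ky$. Then $\int_0^1dy/T=\infty$, so $m(0+)=\infty$ and $c(0+)=0<g$, a contradiction.

(d) Otherwise $H(0,m(0+))=+\infty$, contrary to Lemma 3.1(c). ∎

**Lemma 4.4.** *Let $k_i\ge1$. Let $\zeta$ be positive, increasing and $C^1$ for small $y>0$, with $\zeta(0+)=0$. If $\gamma_i\zeta\zeta'+G_i\zeta\to B_i$, then $T_i\sim\zeta$.*

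*Proof.* By Lemma 4.3, $\gamma TT'+GT\to B>0$ outside a null set. Fix $t>1$. For almost all small $y$,

$$\gamma(t\zeta)(t\zeta)'+G\,t\zeta\ \ge\ t(\gamma\zeta\zeta'+G\zeta)\ >\ \gamma TT'+GT.$$

So $T^2-t^2\zeta^2$ decreases wherever it is positive. It tends to zero at $0$, hence it is nonpositive near $0$. The same argument with $t<1$ and reversed inequalities gives $T\ge t\zeta$ near $0$. ∎

Starting from (4.3), define positive constants recursively for $i\in\mathcal S_k$, $1\le k\le R$:

$$C_i:=\frac1{(R-k)\,g_i}\sum_{j\in\mathcal S_{k-1}}q_{ij}C_j\quad(k<R),\qquad C_i:=\frac1{g_i}\sum_{j\in\mathcal S_{k-1}}q_{ij}C_j\quad(k=R).\tag{4.5}$$

**Theorem 4.1.** *In the model of Section 2, with $R\ge1$, let regime $i$ have rank $k$. Then*

$$\lim_{y\downarrow0}\frac{-y\,v_i''(y)}{v_i'(y)}=(R-k)^+.$$

*More precisely, the following hold as $y\downarrow0$.*

(a) *If $k<R$, then*

$$m_i\sim C_iy^{k-R},\qquad c_i\sim C_i^{-1/R}y^{1-k/R},\qquad\Pi_i\sim\frac{\mu_i-r_i}{(R-k)\sigma_i^2}\,y,\qquad d_i\sim\nu(\theta_i,R-k)\,y.$$

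(b) *If $k=R$, then*

$$m_i\sim C_i\ln\tfrac1y,\qquad c_i\sim\big(C_i\ln\tfrac1y\big)^{-1/R},\qquad\Pi_i\sim\frac{\mu_i-r_i}{\sigma_i^2}\,y\ln\tfrac1y,\qquad y-d_i=y^{1+\theta_i+o(1)}.$$

(c) *If $k>R$, then $m_i(0+)<\infty$, $0<c_i(0+)<g_i$, and $d_i(y)=y$ for all small $y$. For some constant $t_i>0$,*

$$\Pi_i\sim t_i\,\frac{\mu_i-r_i}{\sigma_i^2}\,y^{\max\{R+1-k,\ 1/2\}}.$$

*Proof.* For $k=0$, the behavior of $m_i$ and $T_i$ is given by Proposition 4.1.

*Step 1: marginal value.* We use induction on $k$ for $1\le k\le R$. For $j\in\mathcal S_{k-1}$ we have $m_j\sim C_jy^{k-1-R}$, so

$$-v_j(y)\sim C_j\int_y^1s^{k-1-R}ds\to\infty.$$

Some such $j$ has $q_{ij}>0$, so $m_i(0+)=\infty$ by Lemma 4.3(d). Write (3.5) as

$$g_im_i+\big[r_iym_i+\gamma_im_iT_i+\tilde U(m_i)+\Lambda_i\big]=(\delta+q_i)v_i-\sum_{j\ne i}q_{ij}v_j.\tag{4.6}$$

The bracket is $o(m_i)$, by Lemma 4.3(b), (3.3), and $\tilde U(p)=o(p)$ as $p\to\infty$. On the right, the regimes of rank at least $k$ contribute $o(\omega_k)$, by Lemma 4.1. Hence $m_i\sim C_i\omega_k$, with $C_i$ as in (4.5).

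If $k>R$, then $m_i$ is bounded by Lemma 4.1. The statements about $c_i$ follow from $c_i=m_i^{-1/R}$ and Lemma 4.3(c).

*Step 2: risk tolerance.* We apply Lemma 4.4. If $1\le k\le R$, then $B_i=g_i$, and Step 1 determines $G_i$.

- If $k<R$, then $G_i\sim(R-k)g_i/y$. Take $\zeta=y/(R-k)$.
- If $k=R$, then $G_i\sim g_i/(y\ln\frac1y)$. Take $\zeta=y\ln\frac1y$.

If $k>R$, put $\beta=R+1-k<1$. When $\beta>0$, Step 1 gives $G_i\sim G^0y^{-\beta}$ with $G^0>0$. When $\beta\le0$, it gives $G_i=O(\ln\frac1y)$. Take $\zeta=t_iy^{\max\{\beta,1/2\}}$, where $t_i>0$ solves

$$G^0t_i=B_i\quad(\beta>\tfrac12),\qquad\tfrac12\gamma_it_i^2+G^0t_i=B_i\quad(\beta=\tfrac12),\qquad\tfrac12\gamma_it_i^2=B_i\quad(\beta<\tfrac12).$$

In every case $T_i\sim\zeta$. This gives the behavior of $\Pi_i$ and the limit of $y/T_i$.

*Step 3: the deductible.* If $k<R$, then $m_i((1-s)y)/m_i(y)\to(1-s)^{k-R}$ for $s\in[0,1)$. This limit crosses $1+\theta_i$ at $s=\nu(\theta_i,R-k)$.

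If $k=R$, then $m_i(y-d_i)=(1+\theta_i)m_i(y)$, so $\ln(y-d_i)\sim(1+\theta_i)\ln y$.

If $k>R$, then $m_i(0+)<(1+\theta_i)m_i(y)$ for small $y$, so $d_i(y)=y$. ∎

**Example 4.1.** Let the chain move around the cycle $1\to2\to3\to1$, with regime 3 the only critical one, and let $R=3$. The limiting risk aversions in regimes 1, 2 and 3 are $1$, $2$ and $3$. Suppose regimes 1 and 2 have identical financial and insurance parameters. Near the floor the investor still holds asymptotically twice as much stock in regime 1 as in regime 2, and she chooses a higher deductible there. With proportional losses, both choices would be the same in these two regimes.

## 5. Economic Analysis

### 5.1. Impact of the loading on the deductible

For wealthy investors, the deductible of Zou and Cadenillas (2014) is recovered.

**Proposition 5.1.** *In every regime, $d_i(y)/y\to\nu(\theta_i,R)$ as $y\to\infty$.*

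*Proof.* Let $v_i^0(x)$ be the value of the problem with no insurable loss. Buying full cover gives $v_i(y)\ge v_i^0(y)$, because $g\ge0$. Deleting premiums and losses gives $v_i(y)\le v_i^0(y+b)$. By scaling and the bounds in the proof of Lemma 2.1, $v_i^0=C_i^0U+A_i^0$ with $C_i^0>0$.

Hence $y^{R-1}(v_i(zy)-v_i(y))\to C_i^0(U(z)-U(1))$ as $y\to\infty$. Concavity gives $m_i\sim C_i^0y^{-R}$, and we conclude as in Step 3 above. ∎

Near the floor the order of the deductibles can be reversed.

**Theorem 5.1.** *Let there be two regimes, with $\theta_1<\theta_2$ and $P_1/r_1<P_2/r_2$. (The second condition is automatic if the regimes differ only in the loading.) Put*

$$R^*:=\frac{\ln(1+\theta_2)}{\ln(1+\theta_2)-\ln(1+\theta_1)}>1.$$

(a) *If $1\le R<R^*$, then $d_2(y)<d_1(y)$ for all small $y$.*

(b) *If $R>R^*$, then $d_2(y)>d_1(y)$ for all small $y$.*

(c) *For every $R\ge1$, $d_2(y)>d_1(y)$ for all large $y$.*

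*Proof.* The ranks are $k_2=0$ and $k_1=1$. By Theorem 4.1, $d_2/y\to\nu(\theta_2,R)<1$. If $R=1$, then $d_1/y\to1$. If $R>1$, then $d_1/y\to\nu(\theta_1,R-1)$, and $\nu(\theta_1,R-1)-\nu(\theta_2,R)$ has the sign of

$$\frac{\ln(1+\theta_1)}{R-1}-\frac{\ln(1+\theta_2)}R.$$

This is the sign of $R^*-R$. Part (c) follows from Proposition 5.1. ∎

When the regimes differ only in the loading, part (a) describes Giffen behavior. At equal wealth and facing the same risk, the investor buys strictly more insurance at the higher price. In contrast with the static model, this happens for logarithmic utility, and high risk aversion removes it near the floor. The threshold does not involve the transition rates, the claim law, the discount rate or the financial market.

**Example 5.1.** Zou and Cadenillas (2014) use $\theta_1=0.15$ and $\theta_2=0.25$, for which $R^*\approx2.68$. With $R=2$, the limits of the deductible as a fraction of the surplus are:

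| | Regime 1 ($\theta=0.15$) | Regime 2 ($\theta=0.25$) |
|---|---|---|
| $y\to\infty$ | 6.7% | 10.6% |
| $y\downarrow0$ | 13.0% | 10.6% |

### 5.2. Impact of a low interest rate

In the economic analysis of Zou and Cadenillas (2014), the bear market has both a higher loading and a lower interest rate. The interest rate does not enter their deductible. Here it can reverse the order of coverage wherever any insurance is bought.

**Theorem 5.2.** *Let there be two regimes and let $R=1$. Suppose that $F_1=F_2$ has bounded support, with maximum $L$. Fix all parameters except $r_2$, with arbitrary positive loadings. If $r_2>0$ is small enough, then*

$$(z-d_2(y))^+\ge(z-d_1(y))^+\qquad\text{for all }y>0\text{ and }z\le L.$$

*Moreover, on some interval of wealth the investor buys insurance only in regime 2.*

*Proof.* For small $r_2$, only regime 2 is critical, and $g_1=r_1P_2/r_2-P_1\to\infty$ as $r_2\downarrow0$. Change the unit of money so that $g_1=1$. In the new unit $b$ stays bounded and $L\to0$.

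All constants below are independent of small $r_2$. This is also true of the constants in (2.2), (4.4) and Lemma 4.3(b), since their proofs use neither the claim law nor a lower bound on $r_2$.

We use one elementary fact. If $\phi$ is increasing and concave and $|\phi-C\ln(\cdot)|\le K$ on $[y/2,e^{(2K+1)/C}y]$, then comparison with secants gives

$$1/K'\le y\phi'(y)\le K',\tag{5.1}$$

where $K'$ depends only on $C>0$ and $K$. By (2.2), this applies to both $v_i$ whenever $y$ is bounded away from zero.

*Step 1: regime 2 near the floor.* By (2.2) and (4.1), $m_1\le K(1+\ln\frac1y)$ on $(0,1]$, so $|v_1|\le K$ there. Here $C_2=1/(\delta+q_2)$. By (3.3), for any constant $A$,

$$\big|\mathcal E_2[C_2\ln y+A]+(\delta+q_2)A\big|\le K\quad\text{on }(0,1].$$

Lemma 4.2 then gives $|v_2-C_2\ln y|\le K$ on $(0,1]$. So (5.1) holds for $v_2$ and small $y$. Consequently there is a fixed $s\in(0,1)$ with $m_2(sy)>(1+\theta_2)m_2(y)$ for small $y$. This means $d_2(y)<(1-s)y$.

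*Step 2: regime 1 near the floor.* On $(0,1]$ we have $T_1\le K$ and $\tilde U(m_1)\le\tilde U(m_1(1))\le K$. So (4.6) gives

$$Km_1\ge q_1C_2\ln\tfrac1y-K.$$

Hence $c_1=1/m_1$ and $yG_1=q_1ym_2/m_1$ tend to zero as $y\downarrow0$, uniformly in $r_2$.

Choose $M>0$ with $s^{-1/M}<1+\theta_1$. By (4.4), there is a fixed $y_1>0$, within the range of Step 1, such that

$$\gamma_1T_1T_1'\ge\tfrac12>\gamma_1M^2y\quad\text{a.e. on }\{y\le y_1:T_1<My\}.$$

Thus $T_1^2-M^2y^2$ increases wherever it is negative on $(0,y_1]$. It tends to zero at $0$, so $T_1\ge My$ on $(0,y_1]$. It follows that $m_1(sy)\le s^{-1/M}m_1(y)<(1+\theta_1)m_1(y)$. Therefore

$$d_2(y)<(1-s)y<d_1(y)\qquad\text{for }0<y\le y_1.\tag{5.2}$$

*Step 3: $d_1(y)\ge y/K$ for $y\ge y_1$.* Put $d=d_1(y)$ and $p=m_1(y)$, so that $m_1(y-d)=(1+\theta_1)p$. We may assume $d\le y/2$. By (5.1) and (3.3), $H_1$ is Lipschitz in its first variable, with constant $K/y$, on $[y-d,y]\times[p,(1+\theta_1)p]$. So (3.5) gives

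$$H_1(y,p)>0,\qquad H_1(y,(1+\theta_1)p)\ge-Kd/y.$$

Let $\mathcal I\subset[y-d,y]$ be the interval on which $m_1$ lies in the middle third of $[p,(1+\theta_1)p]$. Since $H_1(y,\cdot)-\ln(\cdot)$ is concave, on $\mathcal I$ we have

$$\gamma_1m_1T_1\ge\chi-Kd/y,\qquad\chi:=\min_{1/3\le t\le2/3}\big[\ln(1+t\theta_1)-t\ln(1+\theta_1)\big]>0.$$

If $Kd/y\ge\chi/2$, the claim holds. Otherwise $(1/m_1)'=1/(m_1T_1)\le2\gamma_1/\chi$ on $\mathcal I$. By (5.1), $1/m_1$ increases by at least $y/K$ across $\mathcal I$. So again $d\ge|\mathcal I|\ge y/K$.

*Step 4: conclusion.* Take $r_2$ so small that $L<y_1/K$. For $y\ge y_1$ we then have $d_1(y)>L$, so no insurance is bought in regime 1. For $y\le y_1$, inequality (5.2) applies. This proves the first claim.

Both deductibles are continuous and vanish at $0+$. Let $\bar y<y_1$ be the largest solution of $d_1(\bar y)=L$. By (5.2), $d_2(\bar y)<L$. Immediately to the right of $\bar y$ we therefore have $d_2<L<d_1$. ∎

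## 6. Conclusions

When the loss does not depend on wealth and $R\ge1$, the worst regimes impose a common floor on wealth. Near this floor, the relative risk aversion of the value function, measured on the surplus, tends to $(R-k)^+$, where $k$ is the distance to those regimes in the transition graph. This graph plays no role in the deductible or the stock holding when losses are proportional to wealth.

With two regimes that differ only in the loading, an investor near the floor buys more insurance at the higher price if $R<R^*$, and less if $R>R^*$. For logarithmic utility and a common bounded claim law, a sufficiently low interest rate in the expensive regime makes her buy at least as much there at every level of wealth.

We have not treated the borderline case $R=R^*$, and Theorem 5.1 does not give the width of the region near the floor in which its conclusions hold. We have also not treated $R<1$, where bankruptcy has finite utility and the floor is no longer forced.
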